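# Exact Bilevel Linear Model Predictive Control Is NP-Hard for a Single Air Conditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear model predictive control (MPC) can be computed in time polynomial in its horizon. This paper asks whether the same holds for bilevel linear MPC (BiMPC) when the plant, costs and constraints are fixed, and only the horizon, initial state and disturbance forecast vary. We show that exact solution is NP-hard already for the scalar air conditioner case study of Mintz, Cabrera, Pedrasa and Aswani. The proof keeps all their published constants, fixes the two homeowner parameters they leave free, and encodes Subset Sum in a high-precision weather forecast. Next, we give an algorithm with additive error $\epsilon$ whose running time is polynomial in the input size and $1/\epsilon$. It applies to the case study, to leaders that act only through the cost of a detectable follower, and to stable plants whose follower has no state constraints. The follower's optimality and all input constraints hold exactly, and any state constraints of the leader hold up to $\epsilon$. Finally, we give a stable fifth-order plant outside these classes for which even an error proportional to the horizon is NP-hard to achieve.

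## I. Introduction

Bilevel linear MPC was introduced by Mintz et al. [1] to describe a leader who steers a follower that runs its own linear MPC. They solve it by a nonconvex duality reformulation or by integer programming, and use the latter to price electricity for one air-conditioned home. That model has one state, stable dynamics and interval constraints. It is natural to ask whether it really needs integer programming, and more generally how the cost of solving BiMPC grows with the horizon.

The general theory does not answer this. Bilevel linear programs are NP-hard [2], [3], even with one leader variable [4], but these reductions choose the constraint matrix. In BiMPC that matrix is banded and determined by the plant. The known polynomial cases fix the number of follower variables or constraints (see [5] and its references), and both grow with the horizon. For electricity tariffs, Kovács [6] proved NP-hardness with many consumers, and Kis et al. [7] found efficiently solvable special cases. Neither model has thermal dynamics. Moriyasu et al. [8] reduce a bilevel MPC to a centralized MPC when the leader chooses unrestricted references and a nonsingularity condition holds. Bounded prices fall outside that result.

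Banded problems can often be approximated by discretization. Bienstock and Muñoz [9] do this for polynomial programs of bounded treewidth, with bounded variables and a tolerance in the constraints. Their result does not give a polynomial algorithm for the follower's optimality conditions, because the multipliers can be exponentially large in the horizon, even for the air conditioner.

We first formulate BiMPC with a fixed plant, and then prove that the decision version of the case study is NP-complete for one choice of the homeowner's parameters. Storing a Subset Sum instance in a scalar state is familiar from lot sizing [10], where the reduction chooses the capacities and costs. Here these are prescribed, and the discrete choices must come from the follower's response. Next, we give sufficient conditions for additive approximation in polynomial time, using a multiplier bound that needs no constraint qualification. Lastly, we show that approximation can be NP-hard when the leader's input enters the follower's state constraints.

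## II. Formulation of BiMPC with a Fixed Plant

Let $\langle r\rangle=\{0,\ldots,r-1\}$ and $[r]=\{1,\ldots,r\}$. The state is $\xi=(x,y)$ and the input is $\nu=(u,w)$, where the leader chooses $u$ and the follower chooses $w$. The lower-level MPC (LoMPC) is

$$
\begin{aligned}
\mathbf P_L(\xi_0,\mathbf u)=\min_{\boldsymbol\xi,\mathbf w}\ &\xi_N^{\mathsf T}U\xi_N+\textstyle\sum_{n\in\langle N\rangle}(\xi_n^{\mathsf T}V\xi_n+\nu_n^{\mathsf T}W\nu_n)\\
\text{s.t. }&\xi_{n+1}=A\xi_n+B_1u_n+B_2w_n+d_n,\\
&w_n\in\mathcal W,\ y_{n+1}\in\mathcal Y\ \text{ for }n\in\langle N\rangle,\quad y_N\in\mathcal Y_\Omega,
\end{aligned}\tag{1}
$$

and BiMPC is

$$
\begin{aligned}
\mathbf P_B(\xi_0)=\min_{\boldsymbol\xi,\mathbf u,\mathbf w}\ &\xi_N^{\mathsf T}P\xi_N+\textstyle\sum_{n\in\langle N\rangle}(\xi_n^{\mathsf T}Q\xi_n+\nu_n^{\mathsf T}R\nu_n)\\
\text{s.t. }&(\boldsymbol\xi,\mathbf w)\in\arg\min\mathbf P_L(\xi_0,\mathbf u),\quad h(\xi_0,\xi_1)\le0,\\
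&u_n\in\mathcal U,\ x_{n+1}\in\mathcal X\ \text{ for }n\in\langle N\rangle.
\end{aligned}\tag{2}
$$

The matrices $U,V,P,Q,R$ are positive semidefinite, and the block $W_2$ of $W$ that weights $w$ is positive definite. The sets are nonempty compact polytopes, with $\mathcal X=\{x:F_xx\le g_x\}$. The function $h$ is quadratic, for instance zero or the Lyapunov constraint of [1]. We have added a forecast $d_n$, which [1] uses in its case study, and we do not require $\mathcal Y_\Omega$ to be invariant.

In the case study, the home solves

$$
\begin{aligned}
\min_{\boldsymbol\xi,\mathbf w}\ &\textstyle\sum_{n=0}^N(\xi_n-T_d)^2+\Phi\sum_{n\in\langle N\rangle}u_nw_n\\
\text{s.t. }&\xi_{n+1}=A\xi_n-Bw_n+\beta d_n+q,\quad \xi_n\in[20,24],\quad w_n\in[0,0.5],
\end{aligned}\tag{3}
$$

with $A=0.64$, $B=2.64$, $\beta=0.10$ and $q=6.98$. Here $\xi_n$ and $d_n$ are the indoor and outdoor temperatures, $w_n$ is the duty cycle, and $u_n$ is the price in cents. The utility solves

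$$
\min\Big\{J=100\textstyle\sum_{n\in\mathcal J}w_n+\sum_{n\in\langle N\rangle}u_n\ :\ \mathbf u\in[5,10]^N,\ (\boldsymbol\xi,\mathbf w)\text{ solves (3)}\Big\}.\tag{4}
$$

Steps last 15 minutes and we start at midnight, so the 1PM–5PM peak is $\mathcal J=\{n\in\langle N\rangle:52\le n\bmod 96\le67\}$. The homeowner's parameters $T_d$ and $\Phi>0$ are not given values in [1].

A *fixed plant* means that all matrices, sets, costs and $h$ are rational and fixed. The input to an algorithm is $\xi_0,d_0,\ldots,d_{N-1}$. These are rational, written in binary, and lie in a fixed bounded set.

Our reductions use the NP-complete Subset Sum problem [11]. Given positive integers $\alpha_1,\ldots,\alpha_m$ with sum $S$ and an integer $0\le T\le S$, it asks whether some subset sums to $T$.

## III. Hardness of the Air Conditioner Case Study

### A. Response of the Home

Set $\xi_0=T_d=22$, and define

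$$
C=\frac{B^2}{\Phi(1-A^2)},\qquad \omega_n=2Cw_n\in[0,C],\qquad p_n=\frac{2B}{\Phi}\sum_{j=n+1}^NA^{j-n-1}(\xi_j-T_d).
$$

The derivative of the home's cost in $w_n$ is $\Phi(u_n-p_n)$, so $p_n$ is the marginal value of cooling. The cost is strictly convex in $\mathbf w$. If the comfort band $[20,24]$ is ignored, its minimizer is characterized by

$$
\omega_n>0\Rightarrow u_n\le p_n,\qquad \omega_n<C\Rightarrow u_n\ge p_n.\tag{5}
$$

Define an $N\times N$ matrix $L$ by

$$
(L\pi)_n=\frac{(1+A^2)\pi_n-A\pi_{n-1}-A\pi_{n+1}}{1-A^2},\qquad\text{where }\pi_{-1}=A\pi_0,\ \pi_N=0.
$$

With the same end conventions, $\xi_n-T_d=\frac{\Phi}{2B}(p_{n-1}-Ap_n)$. The dynamics therefore become

$$
\omega=e-Lp,\qquad e_n=C(d_n-9.4)/13.2.\tag{6}
$$

The matrix $L$ is symmetric and strictly diagonally dominant. Hence prescribing $\pi$ at some times and $L\pi$ at the others determines a unique $\pi$. We use three further properties, which follow by substitution.

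**(L1)** If $\pi_n>0$ is a largest entry of $\pi$, then $(L\pi)_n\ge\frac{1-A}{1+A}\pi_n>\pi_n/5$.

**(L2)** If all entries of $\pi$ lie in $[-1,6]$, then $\|L\pi\|_\infty\le17$.

**(L3)** Let $j<n<l$. If $L\pi$ vanishes strictly between $j$ and $l$, then

$$
\pi_n=\frac{A^{n-j}(1-A^{2(l-n)})\pi_j+A^{l-n}(1-A^{2(n-j)})\pi_l}{1-A^{2(l-j)}}.
$$

If it vanishes there except possibly at $n$, then

$$
(L\pi)_n=\frac{\pi_n-A^{n-j}\pi_j}{1-A^{2(n-j)}}+\frac{\pi_n-A^{l-n}\pi_l}{1-A^{2(l-n)}}-\pi_n.\tag{7}
$$

When $L\pi$ vanishes at all times before $n$, the first fraction in (7) is replaced by $\pi_n$.

### B. Construction of the Forecast

Let $r=A^2$ and $t=A^{85}<10^{-16}$, and define

$$
\begin{aligned}
\eta_1&=\frac{A^4(1-A^{10})}{1-A^{18}}\approx0.16589,&\eta_2&=\frac{A^5(1-A^8)}{1-A^{18}}\approx0.10439,\\
\gamma_1&=\frac{(1-A^8)(1-A^{10})}{1-A^{18}}\approx0.96096,&\gamma_2&=\frac{A(1-A^8)^2}{1-A^{18}}\approx0.60467.
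\end{aligned}
$$

Put $\eta=\eta_1+\eta_2\approx0.27028$, $\theta=\eta_1/\eta_2\approx1.589$ and $\tau=\frac{t(1-r^2)}{r(1-t^2)}<10^{-15}$. Let $(\rho,\psi_*)$ solve the rational linear system

$$
\rho=\gamma_1+\eta\psi_*,\qquad \frac{\rho-r\psi_*}{1-r^2}+\frac{\rho-t\psi_*}{1-t^2}-\rho=1.\tag{8}
$$

Then $\rho\approx1.21069$ and $\psi_*\approx0.92398$. We fix

$$
\Phi=\frac{\rho B^2}{50(1-A^2)}\approx0.2858,\tag{9}
$$

so that $C=50/\rho\approx41.30$ and $100w_n=\rho\omega_n$.

Take $M+1$ days, so $N=96(M+1)$, and let $a_i=96(i-1)+52$ be 1PM on day $i$. For $i\in[M]$ we mark five peak times:

- the *gates* $a_i$ and $a_i'=a_i+9$;
- the *choice times* $b_i=a_i+4$ and $b_i'=a_i+5$;
- the *relay* $c_i=a_i+11$.

We also mark $a_{M+1}$ as a gate. Given rational offsets $o_1,\ldots,o_M\in[0,0.1]$ and $o_{M+1}\in[-0.1,0.1]$, define three reference vectors.

| time | $a_i$ | $b_i,\ b_i'$ | $a_i'$ | $c_i$ | unmarked |
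|---|---|---|---|---|---|
| $\bar\omega$ | $-o_i$ | $C$ | $0$ | $C/2$ | $0$ |
| $\bar p$ | $5$ | $5$ | $5$ | $6$ | $-1$ |
| $\bar u$ | $5$ | $5$ | $5$ | $6$ | $5$ |

Choose the forecast so that $e=\bar\omega+L\bar p$. By (6) and (L2), every $d_n$ lies in $[0,30]$. In terms of the deviations

$$
\pi=p-\bar p,\qquad v=u-\bar u,\qquad s=\bar\omega-\omega,
$$

the dynamics (6) read $s=L\pi$.

The idea is that each afternoon the utility should raise the price at just one of the two choice times. The value (9) makes the two options equally good, but they send different signals through the relay to the next day. Our first result controls the response to arbitrary prices.

**Proposition 1.** *For every $\mathbf u\in[5,10]^N$, the solution of (3) is characterized by (5). It has $s_n=0$ at unmarked times, $v_n\ge\max\{\pi_n,0\}$ at gates, and $v_n=\pi_n$ at relays.*

*Proof.* Consider the minimizer without the comfort band. Suppose a largest entry satisfies $\pi_n>5$. If $n$ is marked, then $p_n>10$ and so $\omega_n=C\ge\bar\omega_n$. If $n$ is unmarked, then $\omega_n\ge0=\bar\omega_n$. In both cases $s_n\le0$, contradicting (L1).

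Suppose a smallest entry satisfies $\pi_n<-1$. Then $p_n<5$, so $\omega_n=0$ and $s_n\ge-0.1$. This contradicts (L1) applied to $-\pi$.

Thus $-1\le\pi_n\le5$ and $-2\le p_n\le11$ for all $n$. This gives $|\xi_n-22|\le13\Phi/(2B)<1$, so the minimizer respects the comfort band and solves (3).

At unmarked times $p_n\le4$, so $\omega_n=0$. By (L2) we have $|s_n|\le17<C/2$. Hence $\omega_n<C$ at gates and $0<\omega_n<C$ at relays. The remaining claims follow from (5) and $u_n\ge5$. ∎

We record two consequences of (L3) for any $\pi$ such that $s=L\pi$ vanishes at unmarked times. Superposition on $[a_i,a_i']$ gives

$$
\begin{aligned}
\pi_{b_i}&=\gamma_1s_{b_i}+\gamma_2s_{b_i'}+\eta_1\pi_{a_i}+\eta_2\pi_{a_i'},\\
\pi_{b_i'}&=\gamma_2s_{b_i}+\gamma_1s_{b_i'}+\eta_2\pi_{a_i}+\eta_1\pi_{a_i'}.
\end{aligned}\tag{10}
$$

If in addition $\pi$ vanishes at all gates, then (7) and (10) give

$$
\begin{aligned}
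-s_{a_i}&=\eta_1s_{b_i}+\eta_2s_{b_i'}+\tfrac{t}{1-t^2}\pi_{c_{i-1}},\\
-s_{a_i'}&=\eta_2s_{b_i}+\eta_1s_{b_i'}+\tfrac{r}{1-r^2}\pi_{c_i},
\end{aligned}\tag{11}
$$

where terms involving $c_0$, $b_{M+1}$ or $b_{M+1}'$ are omitted. Now define

$$
J^*=\rho\sum_n\bar\omega_n+\sum_n\bar u_n+(\rho-\psi_*)\sum_{i=1}^{M+1}o_i.
$$

**Proposition 2.** *Every price schedule has $J\ge J^*$. Some schedule has $J=J^*$ if and only if there are signs $\chi_1,\ldots,\chi_M\in\{-1,1\}$ for which the recursion*

$$
\sigma_1=o_1,\qquad\sigma_{i+1}=\tau\theta^{\chi_i}\sigma_i+o_{i+1}\tag{12}
$$

*ends at $\sigma_{M+1}=0$. Each schedule with $J=J^*$ gives such signs, with $u_{b_1}=5+\gamma_1o_1/\eta_1$ if $\chi_1=-1$ and $u_{b_1}=5$ if $\chi_1=1$.*

*Proof.* We start with the lower bound. Let $\psi$ equal $\psi_*$ at gates and $\rho$ at relays, with $\lambda=L\psi$ vanishing at all other times. By (10) and (8), $\psi_n=\rho-\gamma_1$ at choice times. By (7) and (8), $\lambda_n=1$ at relays. At the gates, (7) gives for $i\in[M]$

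$$
\begin{gathered}
\lambda_{a_i}\approx\frac{\psi_*}{1+A^9}\approx0.908,\qquad \lambda_{a_{M+1}}\approx\psi_*\approx0.924,\\
\lambda_{a_i'}=\frac{\psi_*}{1+A^9}+\frac{\psi_*-r\rho}{1-r^2}-\psi_*\approx0.498,
\end{gathered}
$$

where the terms dropped from (7) are below $10^{-15}$. So $\eta<\lambda_n<1$ at every gate.

By Proposition 1, $J=\rho\sum_n(\bar\omega_n-s_n)+\sum_n(\bar u_n+v_n)$. Symmetry of $L$ gives $\psi^{\mathsf T}s-\lambda^{\mathsf T}\pi=0$. When we add this to $J$, the relay terms cancel and we obtain

$$
J-J^*=\sum_{\text{unmarked}}v_n+\sum_{\text{gates}}\big[(\rho-\psi_*)\omega_n+v_n-\lambda_n\pi_n\big]+\sum_{\text{choice times}}(v_n-\gamma_1s_n).\tag{13}
$$

Write $\pi_n^\pm=\max\{\pm\pi_n,0\}$. At unmarked times $v_n\ge0$. At gates, Proposition 1 gives $v_n-\lambda_n\pi_n\ge(1-\lambda_n)\pi_n^++\lambda_n\pi_n^-$. At choice times $s_n\ge0$, and

$$
v_{b_i}-\gamma_1s_{b_i}\ge\gamma_2\min\{s_{b_i},s_{b_i'}\}-\eta_1\pi_{a_i}^--\eta_2\pi_{a_i'}^-.\tag{14}
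$$

Indeed, if $s_{b_i}=0$ this follows from $v_{b_i}\ge0$. If $s_{b_i}>0$, then (5) gives $v_{b_i}\ge\pi_{b_i}$ and we use (10). The same inequality holds at $b_i'$ with $\eta_1$ and $\eta_2$ exchanged. Therefore

$$
J-J^*\ge\sum_{\text{gates}}\big[(\rho-\psi_*)\omega_n+(1-\lambda_n)\pi_n^++(\lambda_n-\eta)\pi_n^-\big]+2\gamma_2\sum_{i=1}^M\min\{s_{b_i},s_{b_i'}\}.
$$

All coefficients are positive, so $J\ge J^*$.

Next suppose $J=J^*$. Then $\omega_n=\pi_n=0$ at all gates, and $\min\{s_{b_i},s_{b_i'}\}=0$ for all $i$. Take $\chi_i=-1$ if $s_{b_i'}=0$ and $\chi_i=1$ otherwise. Set $\sigma_i=\eta_1s_{b_i}+\eta_2s_{b_i'}$ for $i\in[M]$, and $\sigma_{M+1}=0$. Then $\eta_2s_{b_i}+\eta_1s_{b_i'}=\theta^{\chi_i}\sigma_i$. Since $s_{a_i'}=0$, the second line of (11) gives

$$
\pi_{c_i}=-\tfrac{1-r^2}{r}\theta^{\chi_i}\sigma_i.\tag{15}
$$

Since $s_{a_i}=-o_i$, the first line gives (12). Equality must also hold in (14), so $v_{b_1}=\gamma_1s_{b_1}$, which is the stated price.

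Conversely, suppose (12) ends at zero. For $i\in[M]$ we have $0\le\sigma_i\le0.11$. Prescribe $\pi=0$ at gates, (15) at relays, $s=0$ at unmarked times, and

$$
(s_{b_i},s_{b_i'})=\begin{cases}(\sigma_i/\eta_1,\,0)&\text{if }\chi_i=-1,\\(0,\,\sigma_i/\eta_2)&\text{if }\chi_i=1.\end{cases}
$$

This determines $\pi$ and $s=L\pi$. By (10), (15) and (L1), all entries of $\pi$ lie in $[-0.4,1.1]$. Put $p=\bar p+\pi$ and $\omega=\bar\omega-s$, which satisfy (6). By (11) and (12), $\omega$ vanishes at gates. Together with (L2) this gives $\omega\in[0,C]^N$.

Choose $v_n=\gamma_1s_n$ at choice times, $v_n=\pi_n$ at relays, and $v_n=0$ elsewhere. These prices lie in $[5,10]$. We have $u_n=p_n$ at gates, at relays, and at choice times with $s_n>0$. At the other choice times, $\omega_n=C$ and $u_n\le p_n$. At unmarked times, $\omega_n=0$ and $u_n>p_n$. So (5) holds and $\omega$ is the home's response. Every term of (13) vanishes. ∎

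### C. Reduction from Subset Sum

We can now determine the complexity of the case study.

**Theorem 1.** *Let $\xi_0=T_d=22$, let $\Phi$ be the rational number (9), and restrict the forecast to $[0,30]$.*

1. *Deciding whether the optimal value of (4) is at most a given rational number is NP-complete.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can always return a number within $1/4$ cent of the first day's 2PM price $u_{56}$ in some optimal schedule.*

*Proof.* For membership in NP, guess the active inequalities of (3). Its optimality conditions and the bound on $J$ then form a linear feasibility problem.

For hardness, take a Subset Sum instance and let $M=2m$ and $\Omega=4^{m+2}S$. Define

$$
\ell_{2j-1}=\Omega^{m+1-j},\quad \ell_{2j}=\alpha_j\quad(j\in[m]),\qquad \ell_{M+1}=-\sum_{j=1}^m\Omega^j-\theta^{-1}S-(\theta-\theta^{-1})T,
$$

and set $o_i=\tau^{i-1}\ell_i/(10\Omega^m)$. These offsets lie in the required ranges. They, the forecast and $J^*$ are computable in polynomial time. With $E_i=\chi_i+\cdots+\chi_M$, the recursion (12) ends at zero exactly when

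$$
\sum_{j=1}^m\Omega^{m+1-j}(\theta^{E_{2j-1}}-1)+\sum_{j=1}^m\alpha_j(\theta^{E_{2j}}-\theta^{-1})=(\theta-\theta^{-1})T.\tag{16}
$$

Suppose some $E_{2j-1}$ is nonzero. Take the least such $j$, and put $l=m+1-j$. Since $E_{2j-1}$ is even and $3/2<\theta<2$, its term has magnitude at least $\Omega^l/2$. The other terms of (16) have total magnitude at most

$$
4^m(m\Omega^{l-1}+2S)\le3\cdot4^mS\,\Omega^{l-1}<\Omega^l/2.
$$

So (16) forces every $E_{2j-1}$ to vanish, which is equivalent to $\chi_{2j-1}=-\chi_{2j}$ for all $j$. In that case $E_{2j}=\chi_{2j}$, and (16) becomes $\sum_{j:\chi_{2j}=1}\alpha_j=T$. The first claim now follows from Proposition 2.

For the second claim, note that $b_1=56$ and $o_1=0.1$. If the instance is solvable, then every optimal schedule encodes a solution. That solution uses $\alpha_1$ if $u_{56}=5+0.1\gamma_1/\eta_1>5.57$, and omits it if $u_{56}=5$. An approximation within $1/4$ distinguishes these cases. We can then remove $\alpha_1$, update $T$ and repeat, rejecting if $T$ becomes negative or exceeds the remaining sum. This decides Subset Sum in polynomial time. ∎

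Observe that the comfort band is never active in these instances. The hardness comes from the bounds on the duty cycle and the price.

## IV. Sufficient Conditions for Efficient Approximation

The above reduction compares schedules whose costs differ by exponentially small amounts, so we next allow an error in the cost. We begin with the obstacle to discretizing the usual optimality conditions.

### A. Example: Exponentially Large Multipliers

Consider (3) with $\xi_0=T_d=22$ and $u_n\equiv5$. Choose the forecast so that the inputs $w_0=1/4$ and $w_1=\cdots=w_{N-1}=1/2$ produce $\xi_1=\cdots=\xi_{N-1}=22$ and $\xi_N=24$. Stationarity in $w_0$ forces the multiplier of $\xi_N\le24$ to be

$$
5\Phi A^{1-N}/B-4.
$$

The multiplier of $w_n\le1/2$ is then $5\Phi(A^{-n}-1)$. For large $N$ all of these are nonnegative. So the trajectory is optimal, and its unique multipliers grow exponentially in $N$.

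### B. Bounded Multipliers

We avoid this growth by restricting each stage to values that occur on feasible trajectories. Write a stage vector as $z_n=(z_n^-,z_n^\circ,z_n^+)$, with at most $D$ coordinates. Its parts represent the incoming state, the input and the outgoing state. For $z=(z_0,\ldots,z_{N-1})$ and $n\in[N-1]$, define the mismatch $r_n(z)=z_{n-1}^+-z_n^-$. A *chain* is a nonempty set

$$
\mathcal P=\{z:\ z_n\in\mathcal Z_n\text{ for }n\in\langle N\rangle,\ r_n(z)=0\text{ for }n\in[N-1]\},
$$

where each $\mathcal Z_n$ is given by rational linear inequalities and lies in the cube $\|z_n\|_\infty\le1$.

Let $\mathcal P_n$ and $\mathcal S_n$ be the projections of $\mathcal P$ onto $z_n$ and $z_n^-$. Define $\mathcal D_n=\mathcal S_n-\mathcal S_n$ and $\|\lambda\|_n=\max_{r\in\mathcal D_n}\lambda^{\mathsf T}r$. Note that $r_n(z)\in\mathcal D_n$ for every $z\in\prod_n\mathcal P_n$.

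**Proposition 3.** *Let $\mathcal P$ be a chain.*

1. *Suppose $z\in\prod_n\mathcal P_n$ has $r_n(z)\in\delta_n\mathcal D_n$ with $\delta_n\ge0$, and let $\Sigma=\sum_n\delta_n$. Then there is $\zeta\in\prod_n\mathcal P_n$ such that $\tilde z=(z+\Sigma\zeta)/(1+\Sigma)\in\mathcal P$. In particular, $\|\tilde z-z\|_\infty\le2\Sigma$.*
2. *Suppose $F$ is continuous and convex, and varies by at most $\Delta$ on $\prod_n\mathcal P_n$. Then there are $\lambda_n\in\operatorname{span}\mathcal D_n$ with $\|\lambda_n\|_n\le\Delta$ such that each minimizer of $F$ on $\mathcal P$ minimizes $F(z)+\sum_n\lambda_n^{\mathsf T}r_n(z)$ on $\prod_n\mathcal P_n$.*

*Proof.* For the first part we may assume $\Sigma>0$. Write $r_n(z)=\delta_n(s_n-s_n')$ with $s_n,s_n'\in\mathcal S_n$. Let $\zeta^{(n)}$ follow a feasible trajectory through $s_n'$ at stages before $n$, and a feasible trajectory through $s_n$ from stage $n$ on. Its only mismatch is $r_n(\zeta^{(n)})=s_n'-s_n$. Take $\zeta=\sum_n\delta_n\zeta^{(n)}/\Sigma$. Then $\tilde z$ has no mismatch, and it lies in $\prod_n\mathcal P_n$ by convexity.

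For the second part, let $F^*=\min_{\mathcal P}F$. Given $z\in\prod_n\mathcal P_n$, take the smallest possible $\delta_n$. Convexity gives $(1+\Sigma)F^*\le F(z)+\Sigma F(\zeta)\le F(z)+\Sigma(F^*+\Delta)$. By duality of norms on $\operatorname{span}\mathcal D_n$,

$$
F^*\le F(z)+\Delta\Sigma=\max_{\lambda}\Big\{F(z)+\sum_n\lambda_n^{\mathsf T}r_n(z)\Big\},
$$

where the maximum is over $\lambda_n\in\operatorname{span}\mathcal D_n$ with $\|\lambda_n\|_n\le\Delta$. The expression is convex in $z$ and affine in $\lambda$, and both domains are compact and convex. The minimax theorem gives one $\lambda$ for which it is at least $F^*$ at every $z$. Each minimizer on $\mathcal P$ attains this value. ∎

Repairing a point by a convex combination is in the spirit of Robinson's error bound [12], with spliced trajectories in place of a strictly feasible point. Projections of feasible sets are also used to preserve feasibility in dynamic programming in [13].

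### C. Dynamic Programming Approach to Solving BiMPC

Let the follower choose $z$ in a chain $\mathcal P$, and let the leader choose $v$ in a chain $\mathcal Q$. Their costs are $F(z,v)=\sum_nf_n(z_n,v_n)$ and $G(z,v)=\sum_ng_n(z_n,v_n)$, and the leader has vector constraints $h_n(z_n,v_n)\le0$.

We assume that $f_n$, $g_n$ and the components of $h_n$ are rational polynomials of degree at most two, and are 1-Lipschitz on the cube in the maximum norm. We also assume that $f_n$ is convex in $z_n$, and that for a given rational $\mu\in(0,1]$ the follower's minimizer $z(v)$ satisfies

$$
F(z,v)-F(z(v),v)\ge\mu\|z-z(v)\|_\infty^2\qquad\text{for }z\in\mathcal P,\ v\in\mathcal Q.\tag{17}
$$

Call $v\in\mathcal Q$ *admissible* if $h_n(z_n(v),v_n)\le0$ for all $n$.

**Proposition 4.** *Fix $D$, and let $\epsilon\in(0,1]$ be rational. In time polynomial in the input size, $1/\mu$ and $1/\epsilon$, one can either certify that no admissible point exists, or find $v\in\mathcal Q$ such that $h_n(z_n(v),v_n)\le\epsilon$ for all $n$ and $G(z(v),v)\le G(z(v^*),v^*)+\epsilon$ for all admissible $v^*$.*

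*Proof.* Let $\delta=\mu\epsilon^2/(144N^4)$.

*Grids.* Let $\mathcal K$ be one of the projections $\mathcal P_n$, $\mathcal Q_n$ or $\mathcal S_n$. We can optimize over $\mathcal K$ by optimizing over the whole chain. We construct a basis adapted to $\mathcal K$, as with barycentric spanners [14]. Pick $k_0\in\mathcal K$. Given $e_1,\ldots,e_{j-1}$, test a basis of the linear functionals that annihilate them, and stop if all are constant on $\mathcal K$. Otherwise take a nonconstant one, $\varphi_j$. Find $k_j\in\mathcal K$ maximizing $|\varphi_j(k_j-k_0)|$, and put $e_j=k_j-k_0$.

Every $k\in\mathcal K$ then has the form $k_0+\sum_jt_je_j$. Applying $\varphi_j$ gives $|t_j|\le1+\sum_{i>j}|t_i|$, so $\sum_j|t_j|\le2^D$.

For $\mathcal K=\mathcal P_n$ or $\mathcal Q_n$, divide the $t$-coordinates into cubes of side $\delta/D$. Use linear programming to select a point of $\mathcal K$ in each cube that meets it. Every $k\in\mathcal K$ then has a grid point $\hat k\in\mathcal K$ with

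$$
\hat k-k\in\delta(\mathcal K-\mathcal K),\quad\text{and hence}\quad\|\hat k-k\|_\infty\le2\delta.\tag{18}
$$

For $\mathcal K=\mathcal S_n$, take all $\hat\lambda\in\operatorname{span}\mathcal D_n$ with $\|\hat\lambda\|_n\le3N$ for which each $\hat\lambda^{\mathsf T}e_j$ is an integer multiple of $2^{-D-1}\delta$. Every $\lambda\in\operatorname{span}\mathcal D_n$ with $\|\lambda\|_n\le2N$ has such a grid point with $\|\hat\lambda-\lambda\|_n\le\delta$. Each grid has $O((N/\delta)^D)$ points and is computable in polynomial time.

*Algorithm.* For sequences of grid points $(\hat z,\hat v,\hat\lambda)$, with $\hat\lambda_0=\hat\lambda_N=0$, define

$$
\mathcal L_n(z_n)=f_n(z_n,\hat v_n)+\hat\lambda_{n+1}^{\mathsf T}z_n^+-\hat\lambda_n^{\mathsf T}z_n^-.
$$

Minimize $G(\hat z,\hat v)$ subject to the following conditions at every stage:

- **(C1)** $\mathcal L_n(\hat z_n)\le\min_{\mathcal P_n}\mathcal L_n+12N\delta$.
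- **(C2)** $h_n(\hat z_n,\hat v_n)\le2\delta$.
- **(C3)** $r_n(\hat z)\in2\delta\mathcal D_n$, and the same for $\hat v$ in the chain $\mathcal Q$.

Each condition can be checked by a linear or convex quadratic program, and these are solvable exactly in polynomial time [15]. With nodes $(\hat z_n,\hat v_n,\hat\lambda_n,\hat\lambda_{n+1})$, the minimization is a shortest path problem in a layered graph of polynomial size. If there is no path, report that no admissible point exists. Otherwise return a point $v\in\mathcal Q$ with $\|v-\hat v\|_\infty\le4N\delta$. It exists by Proposition 3 and is found by linear programming.

*Existence of a good path.* Let $v^*$ be admissible and $z^*=z(v^*)$. Apply Proposition 3 to $F(\cdot,v^*)$ with $\Delta=2N$ to obtain $\lambda^*$. Then $z_n^*$ minimizes over $\mathcal P_n$ the function $\mathcal L_n^*$ formed from $(v^*,\lambda^*)$. Round $z^*$, $v^*$ and $\lambda^*$ to the grids. By (18), conditions (C2) and (C3) hold, and $\mathcal L_n^*(\hat z_n)-\mathcal L_n^*(z_n^*)\le(2+4N)\delta$. The difference $\mathcal L_n-\mathcal L_n^*$ varies by at most $4\delta+2\delta$ on $\mathcal P_n$, so (C1) holds as well. Hence a path exists, and the best path satisfies

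$$
G(\hat z,\hat v)\le G(z^*,v^*)+2N\delta.\tag{19}
$$

*Accuracy of the output.* Proposition 3 gives $\tilde z\in\mathcal P$ with $\|\tilde z-\hat z\|_\infty\le4N\delta$. By (C3), $|\sum_n\hat\lambda_n^{\mathsf T}r_n(\hat z)|\le6N^2\delta$. Summing (C1) and comparing with $z(v)$, which has no mismatch, gives

$$
F(\hat z,\hat v)\le F(z(v),\hat v)+18N^2\delta.
$$

The Lipschitz bounds then give $F(\tilde z,v)\le F(z(v),v)+26N^2\delta$. By (17),

$$
\|(\hat z,\hat v)-(z(v),v)\|_\infty\le4N\delta+N\sqrt{26\delta/\mu}\le\frac{5\epsilon}{6N}.
$$

Since $2N\delta\le\epsilon/6$, the result follows from (C2) and (19). ∎

With this result we can treat BiMPC.

**Theorem 2.** *Fix a plant that satisfies one of the following conditions:*

- *(a) $B_1=0$ and $(A,V)$ is detectable;*
- *(b) $A$ is Schur stable and LoMPC has no state constraints;*
- *(c) the problem is the case study (3)–(4), with any rational $T_d$ and $\Phi>0$.*

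*For rational $\epsilon\in(0,1]$, there is an algorithm with running time polynomial in the input size and $1/\epsilon$ that either certifies infeasibility or returns $\mathbf u\in\mathcal U^N$. The exact solution of LoMPC for this $\mathbf u$ gives a leader cost at most $\epsilon$ above the optimum, and satisfies $F_xx_n\le g_x+\epsilon\mathbf 1$ for $n\in[N]$ and $h(\xi_0,\xi_1)\le\epsilon$. When these two constraints are absent, as in (c), the output is exactly feasible.*

*Proof.* In cases (a) and (c), take $z_n=(\xi_n,w_n,\xi_{n+1})$ and $v_n=u_n$. The follower's feasible set does not depend on $\mathbf u$.

In case (a) we make this set uniformly bounded by adding $F_xx_n\le g_x+2\cdot\mathbf 1$ to LoMPC for $n\in[N]$. This does not change the response at any feasible point of BiMPC. The added constraints are inactive at the response to the returned $\mathbf u$, so by convexity that response also solves the original LoMPC.

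In case (b), write $\xi=\xi^w+\xi^u$, where $\xi_0^u=0$ and $\xi_{n+1}^u=A\xi_n^u+B_1u_n$. Take $z_n=(\xi_n^w,w_n,\xi_{n+1}^w)$ and $v_n=(\xi_n^u,u_n,\xi_{n+1}^u)$. Stability bounds both independently of $N$.

If the follower's feasible set is empty, linear programming certifies infeasibility. Otherwise, rescaling variables and functions by constants gives two chains and the required Lipschitz bounds.

It remains to verify (17) with $\mu$ independent of $N$. Let $(\Delta\xi,\Delta w)$ be the difference between a feasible and an optimal follower trajectory. By first-order optimality, the cost difference is at least the quadratic part of the cost evaluated at $(\Delta\xi,\Delta w)$. In cases (a) and (b) it is therefore at least

$$
E=\sum_{n\in\langle N\rangle}\big(\Delta\xi_n^{\mathsf T}V\Delta\xi_n+\Delta w_n^{\mathsf T}W_2\Delta w_n\big).
$$

Choose $K$ with $A-KV$ Schur stable. Then $\Delta\xi_0=0$ and

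$$
\Delta\xi_{n+1}=(A-KV)\Delta\xi_n+KV\Delta\xi_n+B_2\Delta w_n.
$$

So every $\Delta\xi_n$ and $\Delta w_n$ is bounded by a constant times $\sqrt E$. In case (c), the cost difference is at least $\sum_n\Delta\xi_n^2$, and $\Delta w_n=(A\Delta\xi_n-\Delta\xi_{n+1})/B$. Thus Proposition 4 applies in all three cases. ∎

Observe that case (a) allows unstable dynamics, and it needs neither controllability nor a strictly feasible trajectory. The degree of the polynomial grows with the dimension, so the result does not by itself provide a practical solver.

## V. Hardness of Approximation

In Theorem 2, the leader cannot change which input sequences are feasible for the follower. Our last result shows that stability and detectability do not suffice without such a condition.

**Theorem 3.** *There is a fixed plant with five states, scalar $u$ and $w$, Schur stable $A$, box constraints in LoMPC, and no $\mathcal X$ or $h$ constraint, for which it is NP-hard to distinguish feasible instances with $\mathbf P_B(0)=0$ from feasible instances with $\mathbf P_B(0)\ge N/4$. This remains true if the follower's cost is only required to be within $\epsilon\le1$ of its minimum.*

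*Proof.* Let $\xi=y$, $\mathcal U=\mathcal W=[0,1]$ and $\mathcal Y=\mathcal Y_\Omega=[0,3]^4\times[-2,2]$. Denote coordinates by superscripts, and consider

$$
\begin{aligned}
y^1_{n+1}&=1-w_n,\\
y^2_{n+1}&=2y^1_n+u_n-(1-w_n),\\
y^3_{n+1}&=2y^1_n+(c_n-u_n)-(1-w_n),\\
y^4_{n+1}&=c_n-u_n,\\
y^5_{n+1}&=\tfrac12y^5_n+u_n+e_n.
\end{aligned}
$$

The constant terms, including $c_n$ and $e_n$, make up the forecast. The eigenvalues of $A$ are $0$ and $1/2$. The follower minimizes $\sum_nw_n^2$, and the leader minimizes $\sum_{n=0}^N(y_n^1)^2$.

Given a Subset Sum instance, let $N_0=2m+\lceil\log_2S\rceil$ and $N=4N_0$. Set $c_n=2^{-n}\alpha_{n+1}/S$ for $n\in\langle m\rangle$, and set $e_m=2-2^{-m}T/S$ and $e_{m+1}=-3$. All other $c_n$ and $e_n$ are zero.

The constraint on $y^4$ forces $u_n=t_nc_n$ with $t_n\in[0,1]$. Put $Z=\sum_{n\in\langle m\rangle}t_n\alpha_{n+1}-T$. Then

$$
y^5_{m+1}=2+2^{-m}Z/S,\qquad y^5_{m+2}=-2+2^{-m-1}Z/S.
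$$

So the constraints on $y^5$ hold exactly when $Z=0$, which is possible by taking $t_n=T/S$. The remaining constraints reduce to

$$
0\le y^1_{n+1}\le\min\big\{1,\ 2y^1_n+\min\{u_n,c_n-u_n\}\big\}.\tag{20}
$$

Taking the upper bound at every step minimizes all $w_n$ at once, so it is the follower's optimal response.

If the instance is solvable, the leader takes binary $t_n$. Then (20) forces $y^1\equiv0$, and the leader's cost is zero.

Suppose it is not solvable. Rounding the $t_n$ to the nearest integers must then change $Z$ by at least one, so

$$
\sum_{n\in\langle m\rangle}2^n\min\{u_n,c_n-u_n\}\ge1/S.
$$

One of these minima is at least $2^{-m}/S$. From the next step on, $y^1$ is at least this large and at least doubles until it reaches one. Hence the optimal response has $y_n^1=1$ for $n\ge N_0$.

Every feasible $\mathbf w$ is componentwise at least the optimal one. So any response within $\epsilon\le1$ of optimal has $\sum_{n\ge N_0}(1-y_n^1)^2\le1$. Using $a^2+(1-a)^2\ge1/2$, the leader's cost is at least $(N-N_0+1)/2-1\ge N/4$. ∎

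The last statement of the theorem covers the relaxation of follower optimality that [1] uses to regularize its duality reformulation.

## VI. Conclusion

In this paper, we studied the complexity of BiMPC as the horizon grows for a fixed plant. We proved that exact pricing for the single air conditioner of [1] is NP-hard for one choice of the homeowner's parameters. We then gave conditions, satisfied by that model, under which additive approximation takes polynomial time, and showed that approximation can be NP-hard when the leader's input enters the follower's state constraints. The first reduction uses a tuned value of $\Phi$ and forecasts with many digits. We do not know the exact complexity for general fixed $\Phi$, or for forecasts of bounded precision.

## References

[1] Y. Mintz, J. A. Cabrera, J. R. Pedrasa, and A. Aswani, "Control synthesis for bilevel linear model predictive control," arXiv:1611.04477, 2016.

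[2] R. G. Jeroslow, "The polynomial hierarchy and a simple model for competitive analysis," *Mathematical Programming*, vol. 32, 1985.

[3] P. Hansen, B. Jaumard, and G. Savard, "New branch-and-bound rules for linear bilevel programming," *SIAM J. Sci. Stat. Comput.*, vol. 13, no. 5, 1992.

[4] N. Sugishita and M. Carvalho, "Complexity of bilevel linear programming with a single upper-level variable," preprint, 2025.

[5] C. Buchheim and L. T. Duer, "Parameterized complexity of bilevel linear optimization," arXiv:2612.28938, 2026.

[6] A. Kovács, "On the computational complexity of tariff optimization for demand response management," *IEEE Trans. Power Systems*, vol. 33, no. 3, pp. 3204–3206, 2018.

[7] T. Kis, A. Kovács, and C. Mészáros, "On optimistic and pessimistic bilevel optimization models for demand response management," *Energies*, vol. 14, no. 8, 2021.

[8] R. Moriyasu, C. Amo Alonso, and M. Pavone, "Bilevel MPC for linear systems," arXiv:2603.29265, 2026.

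[9] D. Bienstock and G. Muñoz, "LP formulations for mixed-integer polynomial optimization problems," arXiv:1501.00288, 2015.

[10] M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan, "Deterministic production planning: Algorithms and complexity," *Management Science*, vol. 26, no. 7, 1980.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[12] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, no. 2, 1975.

[13] A. Engelmann, M. B. Bandeira, and T. Faulwasser, "Approximate dynamic programming with feasibility guarantees," arXiv:2306.06201, 2023.

[14] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, no. 5, 1980.
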